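\documentclass[10pt]{article}
\usepackage{amssymb}
\usepackage{amsfonts}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\begin{document}

\title{Oscillations of the hazard rate of mixtures for natural exponential families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mixing can make a hazard rate decrease even when it increases in every
subpopulation. We study how many intervals of decrease can be produced by $n$
elements of one natural exponential family (NEF). Let $s$ generate an NEF on
$(0,\infty)$. If $1/s(x)$ is the Laplace transform of a positive measure and
$1/(x^3s(x))$ is that of a log concave function, there are at most $n-1$ such
intervals. The first assumption is necessary for this bound to hold for all
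$n$, and the exponent $3$ cannot be increased. For every $N$ we also construct
a log concave NEF which obeys the bound for all $n\leq N$, while a mixture of
$N+1$ of its elements has infinitely many intervals of decrease. Finally we
find the exact maximum for classical families. It is $n-1$ for the normal, the
gamma (shape $\alpha>1$), the hyperbolic cosine ($\alpha\geq2$) and the
strictly log concave Kummer NEF's of type 2. It is $n$ for the inverse
Gaussian and the Ressel ($\alpha\geq2/\sqrt3$) NEF's.
\end{abstract}

\section{Introduction}

Lifetime data are often read through the shape of their hazard rate, and a
period of decrease may be due only to the pooling of several subpopulations.
Bar-Lev and Letac (2010) gave a sufficient condition which excludes such a
period for a mixture of two elements of one natural exponential family (NEF).
They examined six classical families, and remarked that their result does not
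seem to extend to more than two elements. In this study we consider $n$
elements and ask two questions. How many periods of decrease can they create?
Does the good behavior of all mixtures of a few elements restrict the mixtures
of more elements?

The basic tool is due to Glaser (1980), who compared the hazard rate
$h(x)=f(x)/\int_x^\infty f(t)dt$ of a density $f$ with the function
$\eta=-f'/f$. Gupta and Warren (2001) extended this comparison to several
turning points in their study of mixtures of two gamma distributions. Two
normal components are treated by Block, Li and Savits (2005), and an
exponential and a gamma component by Block, Langberg and Savits (2012). For
many components there are results on the number of modes, that is, on the
\emph{sign} changes of $\eta$: see Karlin (1968) and Kemperman (1991). Here we
need the changes of \emph{monotonicity} of $\eta$. The equation $\eta'=0$ is
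quadratic in the mixture and involves all pairs of components, so that
Descartes' rule of signs gives only a bound of order $n^2$, even for the gamma
NEF.

Throughout, $s=e^{-b}$ is a positive $C^1$ function on $(a,\infty)$, where
$a=0$ or $a=-\infty$. The interior $\Lambda$ of the set of $\lambda$ such that
$\int_a^\infty e^{-\lambda x}s(x)dx<\infty$ is assumed to be nonempty. Note
that $\sup\Lambda=\infty$ if $a=0$. An \emph{$n$-term sum} is a function
\[
R(x)=\sum_{i=1}^np_ie^{-\lambda_ix},\qquad p_i>0,\quad
\lambda_1<\dots<\lambda_n .
\]
If all $\lambda_i$ are in $\Lambda$, then $f=sR$ is, up to a constant which
does not affect $h$, a mixture of $n$ elements of the NEF generated by $s$. We
call it an \emph{$n$-mixture}. The number of \emph{descents} $d(F)$ of a
function $F$ is the supremum of the $m\geq0$ for which there are
$x_1<\dots<x_{2m}$ with
\begin{equation}\label{pattern}
F(x_1)>F(x_2)<F(x_3)>\dots<F(x_{2m-1})>F(x_{2m}).
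\end{equation}
The number of \emph{ascents} is $d(-F)$. Thus $d(F)=0$ means that $F$ is
nondecreasing, and for a piecewise strictly monotone function $d(F)$ counts
the maximal intervals of decrease. Our object is
\[
D_n(s)=\sup\{d(h):\ h\text{ is the hazard rate of an $n$-mixture}\}.
\]

Bar-Lev and Letac proved the log concavity of the hyperbolic cosine densities
of parameter $\alpha\geq1$ by observing that $1/s$ is the Laplace transform
(LT) of a positive measure. This property turns out to be central. We show in
Proposition \ref{main} that $D_n(s)\leq n-1$ for all $n$ if $a=0$, if $1/s$ is
such an LT, and if $1/(x^3s(x))$ is the LT of a log concave function. The
proof repeats Glaser's comparison infinitely many times.

Section 3 shows how far this can be pushed. For every $N$ we construct a log
concave $s$ such that
\[
D_n(s)=n-1\quad\text{for }n\leq N,\qquad D_{N+1}(s)=\infty
\]
(Proposition \ref{break}). So the second question has a negative answer, and
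for general log concave NEF's the difficulty met by Bar-Lev and Letac after
two elements reappears after any number of elements. We also prove, for $a=0$,
that the bound $n-1$ for all $n$ forces $1/s$ to be an LT (Proposition
\ref{nec}), and that the exponent $3$ is the largest possible (Proposition
\ref{three}).

Sections 4 to 7 give the exact value of $D_n$ for the six families of Bar-Lev
and Letac in the following ranges. Constant factors in $s$ are omitted.
\begin{center}
\begin{tabular}{llll}
NEF & $s(x)$ & range & $D_n(s)$\\ \hline
normal & $e^{-x^2/(2\sigma^2)}$ & $\sigma>0$ & $n-1$\\
gamma & $x^{\alpha-1}$ & $\alpha>1$ & $n-1$\\
inverse Gaussian & $x^{-3/2}e^{-\alpha^2/(2x)}$ & $\alpha>0$ & $n$\\
hyperbolic cosine & $|\Gamma((\alpha+ix)/2)|^2$ & $\alpha\geq2$ & $n-1$\\
Ressel & $x^{x+\alpha-1}e^{-x}/\Gamma(x+\alpha+1)$ & $\alpha\geq2/\sqrt3$ & $n$\\
Kummer type 2 & $x^A(1+x)^{B-A}$ & $A,B\geq0,\ A+B>0$ & $n-1$
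\end{tabular}
\end{center}
We do not determine $D_n$ for the hyperbolic cosine and Ressel NEF's with
smaller $\alpha$.

\section{A bound for the number of descents of mixtures of members of the same NEF}

For any $n$-term sum $R$, with exponents in $\Lambda$ or not, we write
$\eta=b'-R'/R$. All LT's are bilateral:
$\widehat g(x)=\int_{\mathbb R}e^{-ux}g(u)du$. Since (\ref{pattern}) consists
of finitely many strict inequalities,
\begin{equation}\label{lsc}
d(F)\leq\liminf d(F_k)\quad\text{if }F_k\to F\text{ pointwise.}
\end{equation}
We begin with a form of the comparison of Glaser and of Gupta and Warren which
can be iterated.

\begin{lemma}\label{count}
Let $F$ and $H$ be functions on an open interval $I$, with $H$ of class $C^1$.
Suppose that $H'$ has everywhere the sign of $F-H$, and that for each $t\in I$
there is $z\leq t$ in $I$ with $F(z)\leq H(t)$. Then $H$ has no more ascents
than $F$.
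\end{lemma}

\begin{proof}
Let $H(t_1)<H(t_2)>\dots<H(t_{2m})$ with $t_1<\dots<t_{2m}$, and let
$2\varepsilon>0$ be smaller than all $|H(t_j)-H(t_{j-1})|$. For even $j$,
apply the mean value theorem between $t_j$ and the last earlier point at which
$H=H(t_j)-\varepsilon$. It gives $z_j\in(t_{j-1},t_j)$ with $H'(z_j)>0$ and
$H(z_j)>H(t_j)-\varepsilon$. Hence $F(z_j)>H(t_j)-\varepsilon$. For odd
$j\geq3$ we get in the same way $z_j\in(t_{j-1},t_j)$ with
$F(z_j)<H(t_j)+\varepsilon$. Finally choose $z_1\leq t_1$ with
$F(z_1)\leq H(t_1)$. Then $F(z_1)<F(z_2)>\dots<F(z_{2m})$.
\end{proof}

\begin{lemma}\label{heta}
Every $n$-mixture satisfies $d(h)\leq d(\eta)$. If $\sup\Lambda=\infty$, then
$D_n(s)$ is the supremum of $d(\eta)$ over all $n$-term sums.
\end{lemma}

\begin{proof}
We have $h'=h(h-\eta)$. If we had $\eta>c=h(x)$ on all of $[x,\infty)$, then
$f(t)<f(x)e^{-c(t-x)}$ for $t>x$, and integration would give $h(x)>c$. So
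Lemma \ref{count} applies to $F(t)=\eta(-t)$ and $H(t)=h(-t)$, which proves
the first claim.

Now let $R$ be any $n$-term sum and $f=sR$. For large $\theta$, the function
$e^{-\theta x}f(x)$ is an $n$-mixture. Its hazard rate satisfies, for fixed
$x$ and $\theta\to\infty$,
\[
\frac1{h_\theta(x)}=\int_0^\infty e^{-\theta t}\frac{f(x+t)}{f(x)}dt
=\frac1\theta-\frac{\eta(x)}{\theta^2}+o(\theta^{-2}).
\]
Thus $h_\theta-\theta\to\eta$, and $d(\eta)\leq D_n(s)$ by (\ref{lsc}).
\end{proof}

\begin{lemma}\label{lower}
Suppose that $\sup\Lambda=\infty$ and that $b'$ is strictly increasing on an
open interval $J$. Then $D_n(s)\geq n-1$. Suppose moreover that there are
$x'<x''$ to the right of $J$ such that $b'(x')$ exceeds $b'(x'')$ and all the
values of $b'$ on $J$. Then $D_n(s)\geq n$.
\end{lemma}

\begin{proof}
Choose $x_1<\dots<x_{2n-2}$ in $J$ and $\xi_j\in(x_{2j-1},x_{2j})$, and put
\[
R(x)=\sum_{i=0}^{n-1}\exp\Big(\theta\sum_{j=1}^i(x-\xi_j)\Big).
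\]
If $x$ differs from all $\xi_j$ and exceeds exactly $i$ of them, the term of
index $i$ dominates exponentially as $\theta\to\infty$. Hence
$\eta(x)=b'(x)-i\theta+o(1)$. For large $\theta$, therefore, $\eta$ satisfies
(\ref{pattern}) at $x_1,\dots,x_{2n-2}$, and in the second case at
$x_1,\dots,x_{2n-2},x',x''$. Apply Lemma \ref{heta}.
\end{proof}

\begin{proposition}\label{main}
Let $a=0$ and suppose that
\begin{equation}\label{Q}
\frac1{x^3s(x)}=\int_{\mathbb R}e^{-ux}Q(u)du,\qquad x>0,
\end{equation}
where $Q\geq0$ is continuous, nondecreasing and log concave on $\mathbb R$.
Write $\{Q>0\}=(u_0,\infty)$ with $u_0\geq-\infty$.
\begin{enumerate}
\item If $1/s$ is the LT of a positive measure $\mu$ on $\mathbb R$, then
$d(\eta)\leq n-1$ for every $n$-term sum. Hence $D_n(s)\leq n-1$, and equality
holds if $b$ is not affine.
\item If, on $(u_0,\infty)$, $Q$ is of class $C^3$ with $Q'''\geq0$ and
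$(\log Q)''<0$, then $d(\eta)\leq n$ for every $n$-term sum. Hence
$D_n(s)\leq n$.
\end{enumerate}
\end{proposition}

When $1/s$ is the LT of $\mu$, formula (\ref{Q}) holds with the $C^1$ function
\begin{equation}\label{Qmu}
Q(u)=\frac12\int(u-v)_+^2\,\mu(dv),
\end{equation}
so that only its log concavity has to be checked.

For the proof, let $\mathcal G$ be the class of positive log concave $C^1$
functions $g$ on $(u_0,\infty)$ such that $g\to0$ and $g'/g\to\infty$ at
$u_0$. In both parts of the proposition $Q\in\mathcal G$. For finite $u_0$
this follows from $Q(u_0)=0$. For $u_0=-\infty$, a bound $Q'/Q\leq K$ would
make (\ref{Q}) diverge for $x>K$.

\begin{lemma}\label{prim}
If $g\in\mathcal G$, then $G(u)=\int_{u_0}^ug(v)dv$ belongs to $\mathcal G$
and $(\log G)''<0$.
\end{lemma}

\begin{proof}
Since $g'/g$ is nonincreasing and not constant on $(u_0,u)$, we have
$g(u)=\int_{u_0}^u(g'/g)g>G(u)g'(u)/g(u)$. This says both that $G'^2>GG''$ and
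that $G'/G>g'/g$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{main}]
The statements on $D_n$ follow from those on $\eta$ by Lemmas \ref{heta} and
\ref{lower}, since the logarithm of an LT is either affine or strictly convex.
In Steps 1 to 3 we assume the hypotheses of part 2. We show that
$d(\eta)\leq n$, and that $d(\eta)\leq n-1$ if in addition
\begin{equation}\label{CS}
2QQ''\geq Q'^2 .
\end{equation}

Put $P_0(u)=\frac12\sum_ip_i(u-\lambda_i)_+^2$ and $Q_0=Q$, so that
$sR=\widehat{P_0}/\widehat{Q_0}$. Let $P_{k+1}$ and $Q_{k+1}$ be the
primitives of $P_k$ and $Q_k$ which vanish at $-\infty$. Set
\[
\varphi_k=P_k/P_k'\ \text{ on }(\lambda_1,\infty),\qquad
\psi_k=Q_k/Q_k'\ \text{ on }(u_0,\infty).
\]
By the hypotheses and Lemma \ref{prim}, $\psi_k'>0$ and $\psi_k(u_0+)=0$. Also
$\psi_k(\infty)=\infty$. Otherwise $Q_k$ would grow exponentially, whereas
$\widehat{Q_k}(x)=x^{-k}\widehat Q(x)$ is finite for all $x>0$. Therefore
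\begin{equation}\label{tau}
\psi_k(u-\tau_k(u))=\varphi_k(u),\qquad u>\lambda_1,
\end{equation}
defines a continuous function $\tau_k$, which is $C^1$ for $k\geq1$. In words,
a multiple of $Q_k$ translated by $\tau_k(u)$ is tangent to $P_k$ at $u$.

\smallskip\noindent\textit{Step 1: $\tau_0$ has at most $n$ ascents, and at
most $n-1$ under (\ref{CS}).}
Fix $I_j=(\lambda_j,\lambda_{j+1})$, where $\lambda_{n+1}=\infty$. For
$u\in I_j$ write
\[
y=u-\tau_0(u),\qquad \rho=P_0''/P_0',\qquad \gamma=Q''/Q',\qquad
w(u)=\rho(u)-\gamma(y).
\]
We have $\varphi_0'=1-\varphi_0\rho$ and $\psi_0'=1-\psi_0\gamma$.
Differentiation of (\ref{tau}) gives
\begin{equation}\label{tau0}
\psi_0'(y)\tau_0'(u)=\psi_0'(y)-\varphi_0'(u)=\varphi_0(u)w(u).
\end{equation}
Now $\rho'=-\rho^2$ because $P_0'''=0$ on $I_j$, and $\gamma'\geq-\gamma^2$
because $Q'''\geq0$. Hence
\[
w'=-\rho^2-\gamma'(y)(1-\tau_0')\leq Cw,\qquad
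C=-\rho-\gamma(y)+\frac{\gamma'(y)\varphi_0}{\psi_0'(y)} .
\]
The function $C$ is continuous on $I_j$, and $w\exp(-\int C)$ is
nonincreasing. By (\ref{tau0}), the set where $\tau_0'>0$ is thus an initial
subinterval of $I_j$, possibly empty. Under (\ref{CS}) it is empty for $j=1$,
since $\varphi_0'=1/2$ on $I_1$ and $\psi_0'=1-QQ''/Q'^2\leq1/2$.

In an alternating pattern for $\tau_0$, each rise must meet one of these
subintervals. Two rises cannot meet the same one, because a strict fall
separates them. This proves the claim.

\smallskip\noindent\textit{Step 2: $\tau_{k+1}$ has no more ascents than
$\tau_k$.}
We have $\varphi_{k+1}'=1-\varphi_{k+1}/\varphi_k$ and
$\psi_{k+1}'=1-\psi_{k+1}/\psi_k$. Differentiation of (\ref{tau}) gives
\[
\psi_{k+1}'(u-\tau_{k+1})\,\tau_{k+1}'=\varphi_{k+1}(u)
\left(\frac1{\psi_k(u-\tau_k)}-\frac1{\psi_k(u-\tau_{k+1})}\right).
\]
So $\tau_{k+1}'$ has the sign of $\tau_k-\tau_{k+1}$. Next fix $t>\lambda_1$,
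put $c=\tau_{k+1}(t)$, and suppose that $\tau_k>c$ on $(\lambda_1,t]$. On this
interval we then have $z-c>u_0$ and $\varphi_k(z)<\psi_k(z-c)$, so that
$P_k(z)/Q_k(z-c)$ is strictly increasing. Consequently
\[
\varphi_{k+1}(t)=\int_{\lambda_1}^t\frac{P_k(z)}{P_k(t)}dz
<\int_{\lambda_1}^t\frac{Q_k(z-c)}{Q_k(t-c)}dz\leq\psi_{k+1}(t-c),
\]
which contradicts (\ref{tau}). Thus Lemma \ref{count} applies to $F=\tau_k$
and $H=\tau_{k+1}$.

\smallskip\noindent\textit{Step 3: $\tau_{k+2}(k/x)\to\eta(x)$ for each
$x>0$.}
Since $k!\,Q_{k+1}(u)=\int(u-v)_+^kQ(v)dv$, we have for $u>\max(u_0,0)$
\[
(k+1)\psi_{k+2}(u)=u-\frac{\int v(1-v/u)_+^kQ(v)dv}{\int(1-v/u)_+^kQ(v)dv}.
\]
Take $u=k/x-c$ with $c$ fixed. Then $(1-v/u)_+^k$ tends to $e^{-xv}$, and for
large $k$ it is at most $e^{-xv/2}+e^{-2xv}$. Dominated convergence, and the
same computation for $P_0$, give
\begin{align*}
(k+1)\psi_{k+2}(k/x-c)&=k/x-c+(\log\widehat{Q_0})'(x)+o(1),\\
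(k+1)\varphi_{k+2}(k/x)&=k/x+(\log\widehat{P_0})'(x)+o(1).
\end{align*}
The difference tends to $\eta(x)-c$. As $\psi_{k+2}$ is increasing,
$\tau_{k+2}(k/x)$ is ultimately larger than $c$ if $c<\eta(x)$, and smaller
than $c$ if $c>\eta(x)$. This proves the convergence.

The map $x\mapsto k/x$ reverses order. So $m$ descents of $\eta$ give $m$
ascents of $\tau_{k+2}$ for large $k$, and Steps 1 and 2 yield the announced
bounds. Part 2 is proved.

\smallskip\noindent\textit{Step 4: part 1.}
Convolve $\mu$ with $\varepsilon^{-2}u_+e^{-u/\varepsilon}$. This replaces $s$
by $(1+\varepsilon x)^2s$, and $\mu$ by a measure with a continuous density.
The corresponding function $Q^\varepsilon$ in (\ref{Qmu}) is $C^3$ with a
nonnegative third derivative, and it satisfies (\ref{CS}) by the
Cauchy--Schwarz inequality. Moreover
$\varepsilon^2e^{u/\varepsilon}Q^\varepsilon(u)$ is the second primitive of
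$e^{u/\varepsilon}Q(u)$, which belongs to $\mathcal G$. So
$(\log Q^\varepsilon)''<0$ on $(u_0,\infty)$ by Lemma \ref{prim}. By Steps 1
to 3, $\eta(x)-2\varepsilon/(1+\varepsilon x)$ has at most $n-1$ descents. Let
$\varepsilon\to0$ and use (\ref{lsc}).
\end{proof}

\noindent\textbf{Remarks.} Reaching an LT by repeated integration is a
classical way of proving linear rules of signs, which goes back to Laguerre
(see Karlin, 1968). Counting contacts with a family of tangent comparison
functions is familiar in the theory of parabolic equations (Galaktionov,
2004). The log concavity of (\ref{Qmu}) is the condition met in the study of
the monotonicity of truncated variances (Burdett, 1996).

\section{NEF's for which the bound fails}

We first give an example in which the bound holds up to a prescribed number of
elements, and then fails as badly as possible.

\begin{proposition}\label{break}
Let $N\geq1$ and let $\chi$ be a real $C^\infty$ function with compact support
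in $(0,\infty)$. For every sufficiently small $\varepsilon>0$ there is a log
concave $C^\infty$ function $s>0$ on $(0,\infty)$ such that
\begin{enumerate}
\item $D_n(s)=n-1$ for $n=1,\dots,N$;
\item some $(N+1)$-mixture has the hazard rate $1+\varepsilon\chi$.
\end{enumerate}
In particular $D_{N+1}(s)=\infty$ if $\chi$ is chosen with $d(\chi)=\infty$.
\end{proposition}

A failure of the upper bound in part 1 would be visible on $2N$ values of
$b'$. We shall arrange that any $2N$ values of $b'$ are also those of a
generator covered by Proposition \ref{main}. Two lemmas are needed.

\begin{lemma}\label{half}
If $\mu$ is a finite positive measure on $[0,\infty)$ with at least half of
its mass at $0$, then the function (\ref{Qmu}) is log concave.
\end{lemma}

\begin{proof}
For $u>0$ we have $Q\leq uQ'/2$ and $Q'\geq u\mu(\{0\})$. The function $Q'$ is
Lipschitz, with $Q''\leq2\mu(\{0\})$ almost everywhere. Hence $QQ''\leq Q'^2$
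almost everywhere.
\end{proof}

\begin{lemma}\label{interp}
Let $E(z)=z+z^3+\dots+z^{2N-1}$ and $\kappa=1/(N4^{N+1})$. Let
$g\in C^{2N}[0,1]$ satisfy $g^{(k)}(0)=0$ for $k<2N$ and
$|g^{(2N)}|\leq\kappa$. For any $0<z_1<\dots<z_{2N}<1$ there is a polynomial
$\widetilde E$ with nonnegative coefficients which equals $E+g$ at these
points and satisfies $\widetilde E(1)\leq N+1$.
\end{lemma}

\begin{proof}
Write $\prod_{i=1}^{2N}(z+z_i)=\sum c_jz^j$, so that $\sum c_j\leq4^N$. The
Newton interpolation polynomial of $g$ is
\[
p(z)=\sum_{k=0}^{2N-1}g[z_1,\dots,z_{k+1}]\prod_{i=1}^k(z-z_i).
\]
Its divided differences satisfy
\[
|g[z_1,\dots,z_{k+1}]|\leq\max_{[0,z_{k+1}]}|g^{(k)}|
\leq\kappa z_{k+1}^{2N-k}\leq\kappa z_{k+1}\cdots z_{2N}.
\]
The coefficient of $z^j$ in $z_{k+1}\cdots z_{2N}\prod_{i\leq k}(z+z_i)$ is at
most $c_j$. So the coefficient of $z^j$ in $p$ has absolute value at most
$2N\kappa c_j$. Put
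\[
\widetilde E=E+p+2N\kappa\prod_{i=1}^{2N}(z-z_i)
=E+p+2N\kappa\sum_j(-1)^jc_jz^j .
\]
Its even coefficients are nonnegative, and its odd coefficients are at least
$1-4N\kappa c_j\geq0$. Finally
$\widetilde E(1)\leq N+4N\kappa4^N=N+1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{break}]
Write $z=e^{-x}$. For $0<\delta\leq(\log2)/(N+1)$ define
\[
S(z)=1+\delta\int_0^zt^{2N}E(t)dt,\qquad
f(x)=(1+\varepsilon\chi(x))\exp\Big(-x-\varepsilon\int_0^x\chi(t)dt\Big),
\]
and put $s(x)=e^xf(x)/S(e^{-x})$. For small $\varepsilon$, $f$ is the density
with hazard rate $1+\varepsilon\chi$. The function $s$ lies between two
positive constants, so $\Lambda=(0,\infty)$. The polynomial $S$ has exactly
$N+1$ terms, with positive coefficients. Thus $f(x)=s(x)e^{-x}S(e^{-x})$ is an
$(N+1)$-mixture, which proves part 2.

Differentiation gives $-b'(x)=\delta z^{2N+1}(E(z)+g(z))$, where
\[
g(z)=E(z)\left(\frac1{S(z)}-1\right)+\frac{\varepsilon}{\delta z^{2N+1}}
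\left(\frac{\chi'(x)}{1+\varepsilon\chi(x)}-\chi(x)\right).
\]
The first term vanishes to an order larger than $2N$ at $z=0$, and tends to
$0$ in $C^{2N}[0,1]$ as $\delta\to0$. The second is supported in a fixed
compact subset of $(0,1)$, and for fixed $\delta$ it tends to $0$ in
$C^{2N}[0,1]$ as $\varepsilon\to0$. Choosing first $\delta$ and then
$\varepsilon$ small, we make $g$ satisfy the hypotheses of Lemma \ref{interp}.

Suppose that $d(\eta)\geq n$ for an $n$-term sum $R$ with $n\leq N$. Take $2n$
points at which $\eta$ satisfies (\ref{pattern}), complete them to $2N$
points, and apply Lemma \ref{interp} to the corresponding values of $z$.
Define $\widetilde s=e^{-\widetilde b}$ by
\[
\widetilde b(x)=\delta\int_0^zt^{2N}\widetilde E(t)dt .
\]
Then $1/\widetilde s$ is a power series in $e^{-x}$ with nonnegative
coefficients. Its constant term is $1$, and the sum of its coefficients is at
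most $e^{\delta(N+1)}\leq2$. By Lemma \ref{half} and part 1 of Proposition
\ref{main}, $\widetilde b'-R'/R$ has at most $n-1$ descents. But it coincides
with $\eta$ at the chosen points, a contradiction.

Thus $D_n(s)\leq n-1$ for $n\leq N$. The case $n=1$ of the argument shows that
$b'$ is nondecreasing, so $s$ is log concave. For large $x$, $b(x)$ differs by
a constant from the strictly convex function $\log S(e^{-x})$. Lemma
\ref{lower} then gives $D_n(s)\geq n-1$.
\end{proof}

We now examine the two assumptions of part 1 of Proposition \ref{main}. The
next proof uses a standard duality argument for moment cones; compare Lindsay
(1983).

\begin{proposition}\label{nec}
Suppose that $\sup\Lambda=\infty$, as is always the case for $a=0$. If $1/s$
is not the LT of a positive measure on $\mathbb R$, then $D_n(s)\geq n$ for
some $n$.
\end{proposition}

\begin{proof}
By a theorem of Widder (1934), a continuous function $M$ on an open interval
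is the LT of a positive measure if all the matrices $(M((y_i+y_j)/2))$ are
positive semidefinite. Exponentials have this property, and it is preserved by
positive combinations and by limits. Hence there are $x_1<\dots<x_m$ such that
the vector $c=(1/s(x_j))_j$ lies outside the closed convex cone
$\mathcal C\subset\mathbb R^m$ generated by the vectors $(e^{-\lambda x_j})_j$,
$\lambda\in\mathbb R$.

Normalize these vectors to have sum $1$. Together with their limits $e_1$ and
$e_m$, the first and last basis vectors, they form a compact set. By
Carath\'eodory's theorem, the Euclidean projection of $c$ on $\mathcal C$ can
be written
\[
r=(R(x_j))_j+\beta_1e_1+\beta_me_m,\qquad\beta_1,\beta_m\geq0,
\]
where $R$ is an $n$-term sum for some $n\geq0$. The vector $\sigma=r-c\neq0$
is orthogonal to $r$ and has a nonnegative inner product with every element of
$\mathcal C$. So the function $\lambda\mapsto\sum\sigma_je^{-\lambda x_j}$ is
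nonnegative and vanishes at the $n$ exponents of $R$, and
$\beta_1\sigma_1=\beta_m\sigma_m=0$. In particular
$\sigma_j=R(x_j)-1/s(x_j)$ whenever $\sigma_j\neq0$.

Letting $\lambda\to\pm\infty$ shows that the first and last nonzero $\sigma_j$
are positive, whence $n\geq1$. The $n$ zeros are at least double, so by
Descartes' rule $(\sigma_j)$ has at least $2n$ sign changes. Thus $sR-1$ takes
the signs $+,-,\dots,-,+$ at $2n+1$ increasing points. By the mean value
theorem, $\eta$ takes the signs $+,-,\dots,+,-$ at $2n$ increasing points.
Hence $d(\eta)\geq n$, and Lemma \ref{heta} concludes.
\end{proof}

\begin{proposition}\label{three}
Consider the generators $s$ on $(0,\infty)$ such that $1/s$ is the LT of a
positive measure.
\begin{enumerate}
\item For every real $q>3$ there is one such that $1/(x^qs(x))$ is the LT of a
continuous nondecreasing log concave function, and $D_2(s)\geq2$.
\item There is one such that $D_2(s)=\infty$.
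\end{enumerate}
\end{proposition}

\begin{proof}
1. Put $r=q-1>2$, $c=((r-1)/(r-2))^{r-2}>1$ and $1/s(x)=1+ce^{-x}$. Then
$\Gamma(q)/(x^qs(x))$ is the LT of the $C^2$ function
$g(u)=u_+^r+c(u-1)_+^r$. For $u>1$ and $y=1-1/u$,
\[
g'^2-gg''=ru^{2r-2}\left[(1+cy^{r-1})^2-c(r-1)y^{r-2}(1-y)^2\right].
\]
The maximum of $(r-1)y^{r-2}(1-y)$ on $[0,1]$ is $1/c$, so the bracket is
nonnegative and $g$ is log concave.

Now let $x_0=\log c>0$, choose $\gamma$ with $1/\cosh(x_0/4)<\gamma<1$, and
take $R(x)=1+e^{-\gamma(x-x_0/2)}$. The analytic function
\[
4\eta'(x)=\frac1{\cosh^2((x-x_0)/2)}-\frac{\gamma^2}{\cosh^2(\gamma(x-x_0/2)/2)}
\]
is negative at $x_0/2$, positive at $x_0$ and negative for large $x$. So
$d(\eta)\geq2$, and Lemma \ref{heta} applies.

2. Take $1/s(x)=\prod_{i\geq1}(1+e^{10i(x-i)})$. This is an entire function,
and expanding the product shows that it is the LT of a positive measure. We
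have $b''(x)=\sum_i25i^2/\cosh^2(5i(x-i))$. For positive integers $i,j$ one
has $i|j+\frac12-i|\geq\max(i,j)/2$. Hence
\[
b''(j)\geq25,\qquad
b''(j+\tfrac12)\leq100\sum_ii^2e^{-5\max(i,j)}=O(e^{-2j}).
\]
For $R(x)=1+e^{-x}$, the function $(\log R)''$ is at most $1/4$ and is
equivalent to $e^{-x}$ at infinity. So the analytic function
$\eta'=b''-(\log R)''$ changes sign infinitely often, and Lemma \ref{heta}
applies again.
\end{proof}

\section{Applications to the normal, gamma and inverse Gaussian NEF's}

We first transfer the upper bound to NEF's on the whole line.

\begin{lemma}\label{line}
If $a=-\infty$ and $1/s$ is on $\mathbb R$ the LT of a log concave function
$g$, then $D_n(s)\leq n-1$.
\end{lemma}

\begin{proof}
Fix $x_0$. For $x>0$, $1/s(x_0+x)$ is the LT of $\mu(du)=e^{-ux_0}g(u)du$. The
function (\ref{Qmu}) is a convolution of two log concave functions, hence log
concave (Pr\'ekopa, 1973). By Proposition \ref{main}, $\eta$ has at most $n-1$
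descents on $(x_0,\infty)$. As $x_0$ is arbitrary, $d(h)\leq d(\eta)\leq n-1$.
\end{proof}

\textbf{Example 1:} \textit{The normal NEF}

Here $1/s$ is the LT of a Gaussian function and $\Lambda=\mathbb R$. Lemmas
\ref{line} and \ref{lower} give $D_n(s)=n-1$.\bigskip

\textbf{Example 2:} \textit{The gamma NEF}

Let $s(x)=x^{\alpha-1}$ with $\alpha>1$. Then $1/s$ is the LT of
$u^{\alpha-2}\mathbf 1_{(0,\infty)}(u)/\Gamma(\alpha-1)$, and
$Q(u)=u_+^{\alpha+1}/\Gamma(\alpha+2)$ is log concave. So $D_n(s)=n-1$.

The proof of Proposition \ref{main} also gives a rule for an individual
mixture. Steps 1 to 3 apply directly, with $\psi_0'=1/(\alpha+1)$. An ascent
of $\tau_0$ in $I_j$ requires $j\geq2$ and
$\varphi_0'(\lambda_j+)<1/(\alpha+1)$. Hence $d(h)$ is at most the number of
indices $j\in\{2,\dots,n\}$ such that
\[
(\alpha+1)\Big(\sum_{i\leq j}p_i\Big)
\Big(\sum_{i\leq j}p_i(\lambda_j-\lambda_i)^2\Big)
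>2\alpha\Big(\sum_{i\leq j}p_i(\lambda_j-\lambda_i)\Big)^2 .
\]
If there is no such index, the hazard rate is nondecreasing.\bigskip

\textbf{Example 3:} \textit{The inverse Gaussian NEF}

Let $s(x)=x^{-3/2}e^{-\alpha^2/(2x)}$. Expanding
$1/(x^3s(x))=x^{-3/2}e^{\alpha^2/(2x)}$ in powers of $1/x$ shows that $Q$ is
proportional to $\sinh t$, where $t=\alpha\sqrt{2u_+}$. For $u>0$ the function
$Q'/Q=\alpha^2t^{-1}\coth t$ has a negative derivative. Also $Q'''$ is a
positive multiple of
\[
t^{-5}\left[(t^2+3)\cosh t-3t\sinh t\right],
\]
which is positive because $t^2+3>3t$. Part 2 of Proposition \ref{main} gives
$D_n(s)\leq n$. The function $b'(x)=3/(2x)-\alpha^2/(2x^2)$ increases up to
$2\alpha^2/3$ and then decreases. So $D_n(s)=n$ by Lemma \ref{lower}.

\section{The hyperbolic cosine NEF}

Here $a=-\infty$ and $\Lambda=(-\pi/2,\pi/2)$. For $\alpha>1$, Proposition 4
of Bar-Lev and Letac (2010) states that the generating probability density
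satisfies
\begin{equation}\label{HC}
\frac1{s(x)}=(\alpha-1)\int_{-\pi/2}^{\pi/2}e^{xu}(\cos u)^{\alpha-2}du .
\end{equation}
Since $\Lambda$ is bounded, Lemma \ref{lower} is not available for the lower
bound.

\begin{proposition}
For the hyperbolic cosine NEF with $\alpha\geq2$, $D_n(s)=n-1$.
\end{proposition}

\begin{proof}
The upper bound follows from (\ref{HC}) and Lemma \ref{line}. By (\ref{HC}),
$b'(x)$ and $b''(x)$ are the mean and the variance of a variable $U$ with
density proportional to $e^{xu}(\cos u)^{\alpha-2}$. For $x>0$, the density of
$x(\pi/2-U)$ is proportional to $e^{-t}(x\sin(t/x))^{\alpha-2}$ on
$(0,\pi x)$. Dominated convergence gives $b'(x)\to\pi/2$ and
$x^2b''(x)\to\alpha-1$ as $x\to\infty$.

Since $(\log R)''$ decays exponentially, the function $\eta$ of any
$n$-mixture is ultimately strictly increasing, with limit $\pi/2+\lambda_1>0$.
Now $h(x)=\int_x^\infty\eta f/\int_x^\infty f$. So $h$ has the same limit, and
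is ultimately strictly below it.

We construct by induction an $n$-mixture whose hazard rate satisfies
(\ref{pattern}) at points $x_1<\dots<x_{2n-2}$, with
$h(x_{2n-2})<\pi/2+\lambda_1$. For $n=1$ there is no condition. Given such a
mixture, choose $\lambda_0\in(-\pi/2,\lambda_1)$. Take $x_{2n-1}$ so large
that $h(x_{2n-1})$ exceeds $\pi/2+\lambda_0$ and, if $n\geq2$, $h(x_{2n-2})$.
Adding $\varepsilon e^{-\lambda_0x}$ to $R$ preserves the pattern at
$x_1,\dots,x_{2n-1}$ and the inequality $h(x_{2n-1})>\pi/2+\lambda_0$ if
$\varepsilon$ is small. The new hazard rate is ultimately below
$\pi/2+\lambda_0$, which provides $x_{2n}$.
\end{proof}

\section{The Ressel NEF}

For $s(x)=x^{x+\alpha-1}e^{-x}/\Gamma(x+\alpha+1)$ on $(0,\infty)$ we have
\begin{equation}\label{Res}
b''(x)=-\frac1x+\frac{\alpha-1}{x^2}+(\log\Gamma)''(x+\alpha+1),
\end{equation}
which is equivalent to $-3/(2x^2)$ at infinity. Thus $s$ is never log concave,
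and the bound $n-1$ fails already for $n=1$. (In the proof of Proposition 8 of
the arXiv version of Bar-Lev and Letac (2010), the first term of (\ref{Res})
appears as $-(\alpha-1)/x$. This accounts for the different conclusion reached
there.)

\begin{proposition}
For the Ressel NEF with $\alpha\geq2/\sqrt3$, $D_n(s)=n$.
\end{proposition}

\begin{proof}
Euler's integral gives
\[
\frac1{x^2s(x)}=\int_0^\infty t^\alpha e^{-x(t-1-\log t)}dt .
\]
For $u>0$ let $t_-(u)<1<t_+(u)$ be the solutions of $t-1-\log t=u$, and put
$\beta=\alpha+1$. Then (\ref{Q}) holds with $u_0=0$ and
$Q=(t_+^\beta-t_-^\beta)/\beta$.

The function $t_+$ is concave and $t_-$ is convex. On $X>Y>0$, the function
$(X^\beta-Y^\beta)^{1/\beta}$ is concave, increasing in $X$ and decreasing in
$Y$. Hence $Q^{1/\beta}$ is concave, and
$(\log Q)''\leq-(Q'/Q)^2/\beta<0$.

On both branches $d/du=\frac t{t-1}\,d/dt$. Three differentiations give
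$Q'''=W(t_+)-W(t_-)$, where
\[
W(1+r)=\frac{(1+r)^{\beta}}{r^5}
\left[\alpha(\alpha-1)r^2-(3\alpha-2)r+3\right].
\]
The discriminant of the bracket is $4-3\alpha^2\leq0$, so
$W(t_+)\geq0\geq W(t_-)$. Part 2 of Proposition \ref{main} gives
$D_n(s)\leq n$.

By (\ref{Res}), $b'(0+)=-\infty$, and $b''$ is positive near $0$ and negative
near infinity. Lemma \ref{lower}, with $J$ a small interval $(0,\delta)$,
gives $D_n(s)\geq n$.
\end{proof}

\section{The Kummer type 2 NEF}

Write the generator as $s(x)=x^A(1+x)^{B-A}$ on $(0,\infty)$. By Proposition
11 of Bar-Lev and Letac (2010), $b''$ is everywhere positive exactly when
$A,B\geq0$ and $A+B>0$. The next result covers this whole range.

\begin{proposition}
For the Kummer NEF of type 2 with $A,B\geq0$ and $A+B>0$, $D_n(s)=n-1$.
\end{proposition}

\begin{proof}
With $(A)_k=A(A+1)\cdots(A+k-1)$, the binomial series gives
\[
\frac1{s(x)}=\sum_{k=0}^\infty\frac{(A)_k}{k!}(1+x)^{-B-k},
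\]
which is the LT of a positive measure. Division by $x^3$ replaces $(A,B)$ by
$(A+3,B+3)$. Therefore $u_0=0$ and
\[
Q(u)=e^{-u}\sum_{k=0}^\infty\frac{(A+3)_k}{k!}
\frac{u^{B+k+2}}{\Gamma(B+k+3)},\qquad u>0 .
\]
The identity $x(1+x)\widehat Q\,'=-(A+3+(B+3)x)\widehat Q$ translates into
$uQ''+(u-B-1)Q'=(A+2)Q$. The function $z=Q'/Q$ is positive by (\ref{Qmu}),
tends to $\infty$ at $0$, and satisfies
\[
u(z'+z^2+z)=(B+1)z+A+2 .
\]
Differentiating, we find $uz''=-z^2-z<0$ at any zero of $z'$. So every
critical point of $z$ is a strict local maximum. Since $z(0+)=\infty$, such a
point would be preceded by a local minimum, which is impossible. Hence $z'<0$,
$Q$ is log concave, and part 1 of Proposition \ref{main} applies.
\end{proof}

\noindent\textbf{Practical conclusion.} In the ranges listed in the
introduction, a hazard rate with $m$ descents requires at least $m+1$
components from one normal, gamma, hyperbolic cosine or Kummer NEF. It
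requires at least $m$ components from one inverse Gaussian or Ressel NEF. By
(\ref{lsc}), it is not even a pointwise limit of hazard rates of such mixtures
with fewer components.

\section*{References}

\begin{description}
\item Bar-Lev, S. K. and Letac, G. (2010). Increasing hazard rate of mixtures
for natural exponential families. arXiv:1004.4258.

\item Block, H. W., Langberg, N. A. and Savits, T. H. (2012). A Glaser twist:
focus on the mixture parameters. \textit{J. Appl. Probab.} 49, 1144--1155.

\item Block, H. W., Li, Y. and Savits, T. H. (2005). Mixtures of normal
distributions: modality and failure rate. \textit{Statist. Probab. Lett.} 74,
253--264.

\item Burdett, K. (1996). Truncated means and variances. \textit{Econom.
Lett.} 52, 263--267.

\item Galaktionov, V. A. (2004). \textit{Geometric Sturmian Theory of
Nonlinear Parabolic Equations and Applications}. Chapman and Hall/CRC.

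\item Glaser, R. E. (1980). Bathtub and related failure rate
characterizations. \textit{J. Amer. Statist. Assoc.} 75, 667--672.

\item Gupta, R. C. and Warren, R. (2001). Determination of change points of
non-monotonic failure rates. \textit{Comm. Statist. Theory Methods} 30,
1903--1920.

\item Karlin, S. (1968). \textit{Total Positivity}. Stanford University Press.

\item Kemperman, J. H. B. (1991). Mixtures with a limited number of modal
intervals. \textit{Ann. Statist.} 19, 2120--2144.

\item Lindsay, B. G. (1983). The geometry of mixture likelihoods, part II: the
exponential family. \textit{Ann. Statist.} 11, 783--792.

\item Pr\'ekopa, A. (1973). On logarithmic concave measures and functions.
\textit{Acta Sci. Math. (Szeged)} 34, 335--343.

\item Widder, D. V. (1934). Necessary and sufficient conditions for the
representation of a function by a doubly infinite Laplace integral.
\textit{Bull. Amer. Math. Soc.} 40, 321--326.
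\end{description}

\end{document}
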